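# The Cost of Public Memory in Differentially Private Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic coordinate descent converges quickly because it keeps auxiliary information in memory. We study how fast an optimizer can be when all of its memory must be differentially private, as in DP-SGD and DP-SCD. We prove that any such algorithm that reads $L$ of $N$ examples per iteration needs $\tilde\Omega(N^2\epsilon^2/L)$ data accesses to reach the optimal utility. This holds in every dimension, for a linear loss, and with no privacy assumption on individual iterations. Linear convergence with small batches is therefore impossible, although one pass solves the same instance if memory is secret. DP-SGD matches the bound when the dimension is at least $L$. In fixed dimension it does not, and we match the bound at constant $\epsilon$ with a variance-reduced method that has no learning rate.

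## 1 Introduction

Stochastic dual coordinate ascent (SDCA) (Shalev-Shwartz and Zhang 2013) reads one example per iteration and solves well-conditioned problems in logarithmically many passes. To do so it remembers a dual variable for each example and an auxiliary vector that aggregates them.

However, this memory can leak. Damaskinos et al. (2021) proposed DP-SCD, which perturbs both objects after every mini-batch so that the whole state can be shown to an adversary. DP-SGD (Abadi et al. 2016) is analyzed under the same threat model. The utility theorem for DP-SCD has a hypothesis that forces each batch to contain more than half of the data, so it leaves open whether the speed of SDCA survives. We ask the question for all algorithms: *How fast can a private optimizer converge if everything it remembers is public?*

The difficulty is that privacy is promised only for the transcript as a whole. An iteration need not be private once its batch is known. It may rely on the secrecy of its sample, choose that sample adaptively, and exploit everything published earlier. There is thus no given per-iteration guarantee to add up.

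**Contributions.** Consider $T$ iterations with batch size $L$, on $N$ examples in dimension $M$, with regularization $\lambda$.

- We prove that every algorithm with public memory has suboptimality at least
$$\frac c\lambda\min\left\{1,\ \frac{M}{TL^2\log\left(1+N^2\epsilon^2/(TL^2)\right)}\right\}$$
on some dataset (Theorem 1). With $L=1$, even counting $N$ bits to the optimal private accuracy takes $\tilde\Omega(N^2\epsilon^2)$ steps.
- We show that hiding only the dual variables does not help in high dimension. A near-linear-time sequential method must access $\tilde\Omega(\min\{M,N\epsilon^2\})$ secret bits per iteration (Theorem 2).
- We show that noisy public memory still permits some variance reduction. For constant $M$ and $\epsilon$, our method saves a factor $\tilde\Omega(L)$ over DP-SGD and matches the lower bound for all Lipschitz convex losses (Theorems 3 and 4).

## 2 Preliminaries

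### 2.1 Setup

Given examples $z=(z_1,\dots,z_N)$, we minimize
$$\mathcal F(\theta)=\frac1N\sum_{i=1}^N\ell(\theta;z_i)+\frac\lambda2\|\theta\|^2,\qquad \theta\in\mathbb R^M,$$
where $\ell(\cdot\,;z_i)$ is convex and 1-Lipschitz. The minimizer is $\theta^\star$ and the suboptimality is $\mathcal S(\theta)=\mathcal F(\theta)-\mathcal F(\theta^\star)$.

Two datasets are adjacent if they differ in one example. An output is $(\epsilon,\delta)$-DP if its laws on adjacent datasets satisfy $\mathbb P(E)\le e^\epsilon\mathbb Q(E)+\delta$ for all events $E$. Without computational restrictions, the optimal suboptimality is $\tilde\Theta(\min\{1,M/(N^2\epsilon^2)\}/\lambda)$ (Bassily, Smith and Thakurta 2014).

Throughout, $N\ge7$, $1\le L\le N$, $1/N\le\epsilon\le1$ and $0<\delta\le N^{-3}$. The letter $c$ denotes a positive absolute constant, and tildes hide logarithmic factors.

**Threat model.** The adversary sees the state between iterations but not the inside of an iteration. The dataset is read-only.

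**Definition 1 (Public memory).** A $(T,L)$-algorithm runs for $T$ iterations. Iteration $t$ receives the earlier messages $Y_{<t}$ and fresh random coins. It reads at most $L$ examples, chosen adaptively, and publishes a message $Y_t$. Its coins, the indices it read and its other intermediate results are then erased. The output $\hat\theta$ is a function of $Y=(Y_1,\dots,Y_T)$. The algorithm is $(\epsilon,\delta)$-DP if $Y$ is.

Message length and computation are unrestricted, and the cost is the number $TL$ of data accesses. DP-SGD with independent batches has this form. So do DP-SCD and its sequential variant, whose messages are the noisy dual and auxiliary vectors.

### 2.2 Standard Tools

**Privacy.** If $Y,Y'$ are outputs of an $(\epsilon,\delta)$-DP algorithm on adjacent datasets and $h\ge0$, then
$$\mathbb E h(Y)\le e^\epsilon\,\mathbb E h(Y')+\delta\sup h.\tag{1}$$
Say that two laws are $\rho$-close if their Rényi divergences of every order $a>1$, in both directions, are at most $a\rho$. We use four facts from Bun and Steinke (2016).

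- Gaussians with covariance $\sigma^2I$ whose means differ by $\Delta$ are $\|\Delta\|^2/(2\sigma^2)$-close.
- Laws whose log-likelihood ratio is at most $\epsilon_0$ in absolute value are $\epsilon_0^2/2$-close.
- The parameters add under adaptive composition.
- Being $\rho$-close on all adjacent datasets implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

**Concentration.** A variable $X$ is $\nu$-subgaussian if $\mathbb E e^{aX}\le e^{a^2\nu^2/2}$ for all real $a$. This implies $\mathbb E e^{X^2/(4\nu^2)}\le\sqrt2$. By Hoeffding's lemma, if $w$ has independent $\pm1$ coordinates and $\xi$ is a unit vector, then $\langle\xi,w-\mathbb Ew\rangle$ is 1-subgaussian. We also use the Donsker–Varadhan inequality $\mathbb E_{P'}X\le \mathrm{KL}(P'\|P)+\log\mathbb E_Pe^X$.

## 3 A Lower Bound for Public Memory

Draw $u$ uniformly from $[-1,1]^M$. Let $P_u$ be the product law on $\{\pm1\}^M$ with mean $u$, and draw $z_1,\dots,z_N$ independently from $P_u$. Use the linear loss $\ell(\theta;z_i)=-\langle\theta,z_i\rangle/\sqrt M$. This is a generalized linear model with unit-norm examples.

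We write $\mathbb E_w$ for the average over a fresh $w\sim P_u$, and $z^{i\to w}$ for the dataset with $z_i$ replaced by $w$. The analysis answers two questions:

1. How much can the examples together influence one message?
2. How does this influence accumulate over iterations?

### 3.1 Influence on One Iteration

**Lemma 1 (Decomposition).** Given any history $Y_{<t}$, the laws of $Y_t$ have densities, with respect to a probability measure that does not depend on $z$, of the form
$$p_t(y\mid z)=\sum_{|B|\le L}p_{t,B}(y\mid z),$$
where $p_{t,B}\ge0$ depends on $z$ only through $(z_i)_{i\in B}$.

*Proof.* Fix the coins. If the iteration reads exactly the set $B$ on $z$, it behaves identically on every dataset that agrees with $z$ on $B$. So the law of $Y_t$ restricted to this event depends only on $(z_i)_{i\in B}$. Take densities with respect to the average law of $Y_t$ over the finitely many datasets. ∎

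Define the likelihood ratios and the total influence
$$r_{t,i}(w)=\frac{p_t(Y_t\mid z^{i\to w})}{p_t(Y_t\mid z)},\qquad U_t=\sum_{i=1}^N\mathbb E_w\min\{1,|r_{t,i}(w)-1|\}.$$
Lemma 1 bounds the total decrease in likelihood by $L$, but gives no pointwise bound on the increase. A large increase would mean that the true examples almost all avoid values that fresh examples often take. The next lemma shows that privacy makes this unlikely.

**Lemma 2 (Avoidance).** Let $Y$ be a $(1,\delta)$-DP function of independent $z_1,\dots,z_k\sim P_u$. Let $g_i(y,w)\in[0,1]$ and $\bar g_i(y)=\mathbb E_wg_i(y,w)$, and suppose that $\sum_i\bar g_i(y)\le v$ for all $y$. Then
$$\Pr\Big[\sum_i\bar g_i(Y)=v\ \text{ and }\ \sum_ig_i(Y,z_i)\le1\Big]\le e\,(e^{-v/6}+k\delta).$$

*Proof.* Let $X_j=\exp\sum_{i\le j}\big(\bar g_i(Y)/6-g_i(Y,z_i)\big)$. The variable $H=X_{j-1}e^{\bar g_j(Y)/6}$ is a function of $(Y,z_{<j})$ and is at most $e^{v/6}$. Apply (1) to the datasets $z$ and $z^{j\to w}$ with the function $Hg_j(\cdot,w)$, and average over $z$ and $w$. This gives
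$$\mathbb E[H\bar g_j(Y)]\le e\,\mathbb E[Hg_j(Y,z_j)]+\delta e^{v/6}.$$
We have $e^{-x}\le1-x/2$ on $[0,1]$, $2e<6$, and $e^x(1-x)\le1$. Therefore
$$\mathbb EX_j\le\mathbb E\big[H(1-g_j(Y,z_j)/2)\big]\le\mathbb E\big[H(1-\bar g_j(Y)/6)\big]+\delta e^{v/6}\le\mathbb EX_{j-1}+\delta e^{v/6}.$$
So $\mathbb EX_k\le1+k\delta e^{v/6}$. On the event in the statement $X_k\ge e^{v/6-1}$, and Markov's inequality finishes the proof. ∎

**Lemma 3 (Influence bound).** Every $(1,\delta)$-DP $(T,L)$-algorithm satisfies $\mathbb EU_t^2=O(L^2)$ for all $t$.

*Proof.* Write $p$ and $p_B$ for the densities of Lemma 1 at the observed $Y_{\le t}$. Put $F_i(w)=\sum_{B\ni i}p_B(z^{i\to w})$. Then $p(z^{i\to w})-p(z)=F_i(w)-F_i(z_i)$ and $\sum_iF_i(z_i)\le Lp(z)$. Hence
$$U_t\le L+U',\qquad U'=\sum_i\mathbb E_w\min\{1,F_i(w)/p(z)\}.$$

*Random restriction.* Form a set $\mathcal R$ by including each index with probability $1/(2L)$, independently of everything else. For $i\in\mathcal R$ define
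$$f_i(w)=\sum_{B:\,B\cap\mathcal R=\{i\}}p_B(z^{i\to w}),\qquad\text{and let}\quad V=\sum_{i\in\mathcal R}\mathbb E_w\min\{1,f_i(w)/p(z)\}.$$
Given $i\in\mathcal R$, each $B\ni i$ appears in $f_i$ with probability at least $(1-\frac1{2L})^{L-1}\ge\frac12$. Since $0\le f_i\le F_i$, we have $\min\{1,f_i/p\}\ge(f_i/F_i)\min\{1,F_i/p\}$ wherever $F_i>0$. It follows that $\mathbb E_{\mathcal R}V\ge U'/(4L)$. By Jensen's inequality, $\mathbb EU'^2\le16L^2\,\mathbb EV^2$.

*Tail of $V$.* Condition on $u$, $\mathcal R$ and the examples outside $\mathcal R$. The functions $f_i$ are now determined by $Y_{\le t}$, which is a $(1,\delta)$-DP function of the independent examples in $\mathcal R$. Different $f_i$ use different sets $B$, so
$$p(z)\ge\sum_{i\in\mathcal R}f_i(z_i).\tag{2}$$
The function $h(a)=\sum_{i\in\mathcal R}\mathbb E_w\min\{1,f_i(w)/a\}$ is continuous and nonincreasing on $(0,\infty)$, and it tends to zero. Fix $v>0$. If $h(a)=v$ has a solution, let $a_v$ be the largest one and set $g_i=\min\{1,f_i/a_v\}$. Otherwise set $g_i=0$. These functions are also determined by $Y_{\le t}$.

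If $V=h(p(z))>v$, then $a_v$ exists and exceeds $p(z)$. In that case $\sum_i\bar g_i=v$, while (2) gives $\sum_ig_i(z_i)\le1$. Lemma 2 yields $\Pr[V>v]\le e(e^{-v/6}+N\delta)$. As $V\le N$,
$$\mathbb EV^2=\int_0^N2v\Pr[V>v]\,dv\le e(72+N^3\delta)\le73e.\qquad∎$$

### 3.2 Accumulation over Iterations

We multiply the likelihood ratios over time, with a cap that absorbs the failure probability $\delta$:
$$\Lambda_{0,i}(w)=1,\qquad\Lambda_{t,i}(w)=\min\{6,\ \Lambda_{t-1,i}(w)\,r_{t,i}(w)\}.$$
Let $\mathcal G_t$ be generated by $(u,z,Y_{\le t})$. Since $\mathbb E[r_{t,i}(w)\mid\mathcal G_{t-1}]\le1$, all these processes are supermartingales in the same filtration. Their increments satisfy
$$|\Delta\Lambda_{t,i}(w)|\le6\min\{1,|r_{t,i}(w)-1|\}.\tag{3}$$

**Lemma 4 (Capped likelihood ratio).** Fix $u,z,i,w$ and write $\Lambda_t=\Lambda_{t,i}(w)$. Let $\mathbb P$ and $\mathbb Q$ be the transcript laws of an $(\epsilon,\delta)$-DP algorithm on $z$ and $z^{i\to w}$. Then:

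(a) $\mathbb Q-\Lambda_T\mathbb P$ is a nonnegative measure of mass at most $2\delta$.

(b) $\sum_t\mathbb E_{\mathbb P}\big|\mathbb E[\Delta\Lambda_t\mid\mathcal G_{t-1}]\big|\le2\delta$.

(c) $\sum_t\mathbb E_{\mathbb P}(\Delta\Lambda_t)^2\le68\epsilon^2$.

*Proof.* Let $p,q$ be the densities of transcript prefixes under $\mathbb P,\mathbb Q$. Let $E$ be the event that $q>6p$ on some prefix. Splitting by the first such prefix gives $\mathbb P(E)\le\mathbb Q(E)/6$. Privacy gives $\mathbb Q(E)\le e\,\mathbb P(E)+\delta$, so $\mathbb Q(E)\le2\delta$. On full transcripts $\Lambda_Tp\le q$, with equality outside $E$. This proves (a). The sum in (b) equals $1-\mathbb E_{\mathbb P}\Lambda_T$, so (b) follows.

By privacy, $(q/p-e^\epsilon)_+$ and $(e^{-\epsilon}-q/p)_+$ each have $\mathbb P$-mean at most $\delta$. With (a), the distance from $\Lambda_T$ to $[e^{-\epsilon},e^\epsilon]$ has mean at most $4\delta$. This distance is at most 5 and $e^\epsilon-1\le2\epsilon$, so $\mathbb E_{\mathbb P}(\Lambda_T-1)^2\le8\epsilon^2+40\delta$. Finally,
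$$\sum_t(\Delta\Lambda_t)^2=(\Lambda_T-1)^2-2\sum_t(\Lambda_{t-1}-1)\Delta\Lambda_t.$$
By (b), the last term contributes at most $20\delta$ in expectation. Since $\delta\le\epsilon^2$, (c) follows. ∎

The part of the influence that concerns the mean of the data is
$$D_t=\mathbb E_w[(w-u)W_t(w)],\qquad\text{where } W_t(w)=\sum_i\Delta\Lambda_{t,i}(w).$$

**Lemma 5 (Total signal).** For every $(\epsilon,\delta)$-DP $(T,L)$-algorithm,
$$J:=\sum_t\mathbb E\|D_t\|^2=O\Big(TL^2\log\Big(1+\frac{N^2\epsilon^2}{TL^2}\Big)\Big).$$

*Proof.* Let $a_t=\mathbb E_w|W_t|$ and $b_t^2=\mathbb E_wW_t^2\ge a_t^2$. If $a_t>0$, the law $P'=|W_t|P_u/a_t$ satisfies $\mathrm{KL}(P'\|P_u)\le\log(b_t^2/a_t^2)$ by Jensen's inequality. For any unit vector $\xi$, the Donsker–Varadhan inequality gives
$$\langle\xi,D_t\rangle^2\le a_t^2\,\mathbb E_{P'}\langle\xi,w-u\rangle^2\le4a_t^2\log(\sqrt2\,b_t^2/a_t^2).$$
Hence $\|D_t\|^2\le6\phi(a_t^2,b_t^2)$, where $\phi(x,y)=x\log(1+y/x)$ and $\phi(0,y)=0$. The function $\phi$ is concave, homogeneous of degree one, and nondecreasing in both arguments. Therefore
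$$J\le6\,\phi\Big(\sum_t\mathbb Ea_t^2,\ \sum_t\mathbb Eb_t^2\Big).$$
By (3), $a_t\le6U_t$, so the first argument is $O(TL^2)$ by Lemma 3. By Cauchy–Schwarz over $i$ and Lemma 4(c), the second is at most $68N^2\epsilon^2$. ∎

### 3.3 Utility Bound

**Theorem 1 (Lower bound).** For every $(\epsilon,\delta)$-DP $(T,L)$-algorithm and every $M\ge1$, there is a dataset for the linear loss on which
$$\mathbb E\,\mathcal S(\hat\theta)\ge\frac c\lambda\min\left\{1,\ \frac{M}{TL^2\log\left(1+N^2\epsilon^2/(TL^2)\right)}\right\}.$$
In particular,
$$\mathbb E\,\mathcal S(\hat\theta)=\Omega\left(\frac1\lambda\min\Big\{1,\ \frac M{N^2\epsilon^2}+\frac M{TL^2\log N}\Big\}\right).$$

*Proof.* Let $Z=\sum_iz_i$, so that $\theta^\star=Z/(\lambda N\sqrt M)$. Let $\hat Z$ be the projection of $\lambda N\sqrt M\,\hat\theta$ onto $[-N,N]^M$. Put $\zeta=\hat Z-Z$ and $\mathrm{err}^2=\mathbb E\|\zeta\|^2$. Then $\|\zeta\|\le2N\sqrt M$ and
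$$\mathbb E\,\mathcal S(\hat\theta)\ge\frac{\mathrm{err}^2}{2\lambda N^2M}.\tag{4}$$
Under the uniform prior, $\mathbb E[u\mid z]=Z/(N+2)$. Also, $Y$ is independent of $u$ given $z$. Thus
$$\mathbb E\langle Z,Z-Nu\rangle=\tfrac23NM,\qquad|\mathbb E\langle\zeta,Z-Nu\rangle|=\Big|\mathbb E\Big\langle\zeta,\frac{2Z}{N+2}\Big\rangle\Big|\le2\sqrt M\,\mathrm{err}.\tag{5}$$
We bound the correlation of $\zeta$ with
$$\Psi=\sum_tD_t=\sum_i\mathbb E_w[(w-u)\Lambda_{T,i}(w)]$$
from both sides.

*From below.* Fix $u,z,i,w$. By Lemma 4(a), $\mathbb E_{\mathbb P}[\Lambda_{T,i}(w)\zeta]$ is within $4\delta N\sqrt M$ of $\mathbb E_{\mathbb Q}\hat Z-Z$. Take the inner product with $w-u$, whose norm is at most $2\sqrt M$, and average over $w$. The term containing $Z$ vanishes. Given $u$, the pair $(z^{i\to w},w)$ has the law of $(z,z_i)$. Averaging over $u,z$, summing over $i$ and using (5),
$$\mathbb E\langle\zeta,\Psi\rangle\ge\mathbb E\langle\hat Z,Z-Nu\rangle-8\delta N^2M\ge\tfrac23NM-2\sqrt M\,\mathrm{err}-8\delta N^2M.$$

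*From above.* Let $\Psi'=\sum_t\mathbb E[D_t\mid\mathcal G_{t-1}]$. Lemma 4(b) gives $\mathbb E\|\Psi'\|\le4\delta N\sqrt M$. Orthogonality of martingale increments gives $\mathbb E\|\Psi-\Psi'\|^2\le J$. Hence
$$\mathbb E\langle\zeta,\Psi\rangle\le\sqrt J\,\mathrm{err}+8\delta N^2M.$$

Since $16\delta N\le1/3$, the two bounds imply
$$\tfrac13NM\le(2\sqrt M+\sqrt J)\,\mathrm{err}.\tag{6}$$
With (4), we get $\mathbb E\,\mathcal S(\hat\theta)\ge M/(36\lambda(4M+J))$. Now apply Lemma 5 and pick a dataset on which the suboptimality is at least its average. The second form follows from $\log(1+x)\le\min\{x,3\log N\}$ for $x\le N^2$. ∎

The suboptimality thus decays no faster than $1/T$, up to a logarithm, until it reaches the privacy floor. When that floor is well below $1/\lambda$, reaching it takes $TL=\tilde\Omega(N^2\epsilon^2/L)$ accesses. With a secret accumulator, one pass and one Gaussian perturbation reach it on the same instance.

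**Remark 1 (Other losses and schedules).** If iteration $t$ reads at most $L_t$ examples, the proof gives the theorem with $\sum_tL_t^2$ in place of $TL^2$. The theorem also holds for SVMs with $\lambda\ge1$. Indeed, with all labels positive, the hinge objective is at least one plus the linear objective, with equality at $\theta^\star$.

**Remark 2 (Relation to privacy accounting).** In the central limit regime, DP-SGD with noise multiplier $\sigma$ has Gaussian privacy parameter $(L/N)\sqrt{T(e^{1/\sigma^2}-1)}$ (Bu et al. 2020). Setting this equal to $\epsilon$ and solving for $\sigma$ turns the main term of Theorem 1 into $M\sigma^2/(\lambda TL^2)$. This is the noise term of DP-SGD, including its logarithm.

### 3.4 Version with Secret Memory

One might try to repair DP-SCD by keeping its dual variables secret. To cover this for $L=1$, add a trusted *vault* with unlimited memory and coins. The vault sees the transcript but cannot read the data.

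In iteration $t$, the vault chooses an index $i_t$ and a string $A_t\in\{0,1\}^s$. From $(Y_{<t},i_t,A_t,z_{i_t})$ and fresh coins, the iteration computes the public message $Y_t$ and a string $A_t'\in\{0,1\}^s$ that it returns to the vault. Only $Y$ must be private.

**Theorem 2 (Secret bits per iteration).** Suppose that $Y$ is $(1,\delta)$-DP with $\delta\le(NM)^{-2}$, and that $T(s+\log N)\le cNM$. Then on some dataset for the linear loss,
$$\mathbb E\,\mathcal S(\hat\theta)\ge\frac c\lambda\min\Big\{1,\frac M{T(s+\log N)}\Big\}.$$

*Proof sketch.* Reveal the vault. The examples are then independent under the posterior, and privacy limits each iteration to $O(s+\log N)$ bits of information about them. Appendix A gives the full proof.

Optimal utility therefore requires $T(s+\log N)=\tilde\Omega(\min\{NM,N^2\epsilon^2\})$. Secret shuffling and finite-precision secret dual variables need only logarithmic $s$, so they cannot give near-linear time in high dimension.

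## 4 Variance Reduction with Public Memory

For smooth losses, DP-SGD exceeds the privacy floor by $\tilde O((M+L)/(\lambda TL^2))$ (Appendix B). This matches Theorem 1 when $L\le M$. For larger batches the sampling variance dominates, and we now show how to remove it.

Algorithm 1 partitions the data into fixed blocks and publishes a noisy gradient for each block. These auxiliary vectors are inconsistent with the data, but only by the size of the noise, which does not grow with $L$. The algorithm then estimates the total inconsistency, one coordinate at a time, from secretly sampled blocks.

> **Algorithm 1**
>
> **Input:** $T$, $L$, $(\epsilon,\delta)$.
>
> **Init:** Partition the examples into $K=\lceil N/L\rceil$ blocks of size at most $L$. Let $\Theta_1=\{\|\theta\|\le1/\lambda\}$, and set
> $$Q=\lceil5M\log(NM)\rceil,\quad\sigma^2=36Q\log(1/\delta)/\epsilon^2,\quad\tau=\log(2QKMN^2),$$
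> $$C=\sigma\sqrt{2\tau},\quad R=\min\{\lfloor2\tau K^2\rfloor,\lfloor T/(2QM)\rfloor\}.$$
>
> **For** $k=1,\dots,Q$:
>
> 1. Let $\theta_k$ be the centroid of $\Theta_k$. Write $G_b$ for the sum over block $b$ of subgradients of the losses at $\theta_k$, chosen by a fixed rule.
> 2. *(Memory step.)* For each block $b$, publish $v_b=G_b+\mathcal N(0,\sigma^2I)$.
> 3. *(Coordinate step.)* For each coordinate $j$, repeat $R$ times: draw a secret uniform block $b$, clip $(G_b-v_b)_j$ to a value $x\in[-C,C]$, and publish a random sign with mean $x/(2C)$. Let $\bar y_j$ be the average of these signs.
> 4. Set $\hat g_k=\frac1N\big(\sum_bv_b+2CK\bar y\big)+\lambda\theta_k$ and $\Theta_{k+1}=\{\theta\in\Theta_k:\langle\hat g_k,\theta-\theta_k\rangle\le0\}$.
>
> **Return** $\hat\theta=\sum_k\omega_k\theta_k$, where the probability vector $\omega$ minimizes
> $$\Gamma(\omega)=\max_{\theta\in\Theta_1}\sum_k\omega_k\langle\hat g_k,\theta_k-\theta\rangle.$$

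Each publication reads one block, and everything else is computed from public values. If $T\ge2Q(K+M)$, then $R\ge1$ and there are $Q(K+MR)\le T$ publications. Algorithm 1 is then a $(T,L)$-algorithm.

### 4.1 Privacy Analysis

**Theorem 3 (Privacy).** Algorithm 1 is $(\epsilon,\delta)$-DP.

*Proof.* Fix adjacent datasets and the history before round $k$. Only one $G_b$ differs between the datasets, by a vector $\Delta$ with $\|\Delta\|\le2$. So the two laws of the memory step are $2/\sigma^2$-close.

Given any values of the $v_b$, a sign for coordinate $j$ has mean in $[-\frac12,\frac12]$. Because the block is secret, this mean differs between the datasets by at most $|\Delta_j|/(2CK)$. The log-likelihood ratio of the sign is therefore at most $|\Delta_j|/(CK)$ in absolute value. Summing over all signs, the coordinate step has closeness parameter at most
$$\frac{R\|\Delta\|^2}{2C^2K^2}\le\frac2{\sigma^2}.$$
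Over $Q$ rounds we get $\rho=4Q/\sigma^2=\epsilon^2/(9\log(1/\delta))$, and $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$. ∎

### 4.2 Convergence Analysis

Let $g_k=\frac1N\sum_bG_b+\lambda\theta_k\in\partial\mathcal F(\theta_k)$ and $e_k=\hat g_k-g_k$. Draw all the Gaussian noise in advance, and call it *good* if every coordinate lies in $[-C,C]$. It fails to be good with probability at most $2QKMe^{-\tau}=N^{-2}$.

**Lemma 6 (Gradient error).** Condition on good Gaussian noise and on the rounds before $k$. For every unit vector $\xi$, the variable $\langle\xi,e_k\rangle$ is $\nu$-subgaussian, where $\nu^2=4C^2K^2/(N^2R)$.

*Proof.* No clipping occurs, so $2CK\,\mathbb E\bar y=\sum_b(G_b-v_b)$. Hence $e_k=(2CK/N)(\bar y-\mathbb E\bar y)$. The signs are independent, and Hoeffding's lemma applies. ∎

**Lemma 7 (Certificate).** With $\eta=(NM)^{-2}$, we have $\Gamma(\omega)\le(2\eta/\lambda)\max_k\|\hat g_k\|$.

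*Proof.* The claim is immediate if some $\hat g_k=0$, so assume otherwise. A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum 1960). Our choice of $Q$ thus gives $\mathrm{vol}\,\Theta_{Q+1}<\eta^M\mathrm{vol}\,\Theta_1$.

For any $\theta\in\Theta_1$, the set $(1-\eta)\theta+\eta\Theta_1$ therefore contains a point $\theta'$ that was removed in some round $k$. This point satisfies $\langle\hat g_k,\theta_k-\theta'\rangle<0$ and $\|\theta'-\theta\|\le2\eta/\lambda$. So $\min_k\langle\hat g_k,\theta_k-\theta\rangle\le(2\eta/\lambda)\max_k\|\hat g_k\|$ for every $\theta\in\Theta_1$. The minimax theorem gives the claim. ∎

**Theorem 4 (Utility).** For convex 1-Lipschitz losses and $T\ge2Q(K+M)$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal S(\hat\theta)=\tilde O\left(\frac M{\lambda N^2\epsilon^2}+\frac{M^3}{\lambda\epsilon^2TL^2}\right).$$

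*Proof.* We have $\theta^\star\in\Theta_1$. On $\Theta_1$, subgradients of $\mathcal F$ have norm at most 2 and $\mathcal S\le4/\lambda$. Noise that is not good thus contributes at most $4/(\lambda N^2)$. Condition on good noise.

Let $\xi_k$ be a unit vector in the direction of $\theta_k-\theta^\star$, which is determined before round $k$. By strong convexity,
$$\mathcal S(\theta_k)\le\langle g_k,\theta_k-\theta^\star\rangle-\frac\lambda2\|\theta_k-\theta^\star\|^2\le\langle\hat g_k,\theta_k-\theta^\star\rangle+\frac{\langle\xi_k,e_k\rangle^2}{2\lambda}.$$
Averaging with the weights $\omega$ gives
$$\mathcal S(\hat\theta)\le\Gamma(\omega)+\frac1{2\lambda}\max_k\langle\xi_k,e_k\rangle^2.$$
Lemma 6 implies $\mathbb E\max_k\langle\xi_k,e_k\rangle^2\le4\nu^2\log(\sqrt2Q)$ and $\mathbb E\max_k\|\hat g_k\|\le2+\nu\sqrt{MQ}$. By Lemma 7,
$$\lambda\,\mathbb E\Gamma(\omega)\le4\eta+\nu^2+\eta^2MQ\le\nu^2+5/N^2.$$
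Altogether, $\lambda\,\mathbb E\,\mathcal S(\hat\theta)=O(\nu^2\log Q+N^{-2})$. Finally, $K\le2N/L$ and the definition of $R$ give
$$\nu^2=\frac{8\tau\sigma^2K^2}{N^2R}=O\left(\frac{\sigma^2}{N^2}+\frac{\tau\sigma^2QM}{TL^2}\right).$$
Substituting $\sigma^2=\tilde O(M/\epsilon^2)$ and $Q=\tilde O(M)$ completes the proof. ∎

Theorems 1, 3 and 4, together with Appendix B, determine the optimal convergence rate in two regimes.

**Corollary 1 (Optimal rates).** Let $\delta=N^{-3}$. The minimax suboptimality of $(\epsilon,\delta)$-DP $(T,L)$-algorithms is
$$\tilde\Theta\left(\frac1\lambda\min\Big\{1,\ \frac M{N^2\epsilon^2}+\frac M{TL^2}\Big\}\right)$$
in each of the following cases.

1. $M$ and $\epsilon$ are constants, and $TL$ exceeds a sufficiently large multiple of $N\log N$.
2. $L\le M$, the losses are $\beta$-smooth, and $T$ exceeds a sufficiently large multiple of $\kappa\log(N\kappa)$, where $\kappa=1+\beta/\lambda$.

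In the first case, optimal utility takes $\tilde\Theta(N^2/L)$ data accesses. DP-SGD takes $\tilde\Omega(N^2)$ for every $L\le N/2$ (Appendix B).

## 5 Related Work

| Method with public memory | Losses | Term added to $M/(N^2\epsilon^2)$ in $\lambda\,\mathbb E\mathcal S$ |
|---|---|---|
| DP-SGD | Lipschitz, smooth | $\tilde O((M+L)/(TL^2))$ |
| Algorithm 1 | Lipschitz | $\tilde O(M^3/(\epsilon^2TL^2))$ |
| Any algorithm (Theorem 1) | Linear | $\tilde\Omega(M/(TL^2))$ |

*Table 1: Utility after $T$ iterations with batch size $L$, in the range where the bounds are below 1.*

**Running time of private optimization.** The closest work is by Menart and Nikolov (2025). Assuming only that the optimizer is private, they show that excess risk $\alpha$ requires $\tilde\Omega(\sqrt M/\alpha+\min\{\alpha^{-2},N\})$ gradient queries. This is at most linear in $N$ at achievable accuracies.

They also prove a bound of $\Omega(\min\{M/(L\alpha^2),M/\log(1/\alpha)\})$ for batch size $L$. It assumes that each oracle response satisfies constant zero-concentrated DP given its batch, that the loss is non-smooth, and that $M=\Omega(\alpha^{-2})$. Acharya et al. (2021) had treated locally private oracles.

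For suboptimality $\alpha^2/\lambda$, Theorem 1 gives $\tilde\Omega(M/(L\alpha^2))$ accesses. It needs none of those three assumptions and has no cap at $M$, so it remains quadratic in $N$ in dimension one. Neither model contains the other, since theirs does not require the whole transcript to be private. Fast methods that hide their iterates (Feldman, Koren and Talwar 2020) or their noise (Kairouz et al. 2021) use secret memory and fall outside Definition 1.

**Privacy of internal state.** Pan-privacy (Dwork et al. 2010; Amin, Joseph and Mao 2020) protects the state of a streaming algorithm, which cannot revisit secretly sampled examples. Epasto, Lyu and Manurangsi (2026) prove space lower bounds for private streaming. Asi et al. (2024) show that optimal unbiased mean estimation in the shuffle model needs $\tilde\Omega(\min\{M,N\epsilon^2\})$ messages per user. Theorem 2 finds the same threshold for interactive algorithms that may be biased.

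**Techniques.** The prior and the correlation test in Theorem 1 come from fingerprinting arguments (Dwork et al. 2015b). Lemma 2 is a variant of the generalization property of DP (Dwork et al. 2015a). The restriction in Lemma 3 is inspired by Håstad (1986), and the first step of Lemma 5 is a level-one inequality in the style of Talagrand (1996).

Algorithm 1 combines control variates (Johnson and Zhang 2013; Noble, Bellet and Dieuleveut 2022), clipping around a private estimate (Karwa and Vadhan 2018), and accuracy certificates for cutting planes (Nemirovski, Onn and Rothblum 2010). Salgia et al. (2025) also use cutting planes in private optimization.

## 6 Conclusion

When all memory must be private, no algorithm retains the linear convergence of coordinate descent with small batches. Noisy auxiliary information is still useful: in fixed dimension and at constant $\epsilon$, it saves a factor of the batch size over DP-SGD, and no algorithm saves more, up to logarithms.

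Our bounds do not match everywhere. For $M<L$ and smooth losses, they leave a gap of $\min\{L/M,M^2/\epsilon^2\}$ up to logarithms. We also leave open a version of Theorem 2 for $L>1$, and whether the assumption $\delta\le N^{-3}$ can be relaxed to $\delta=o(1/N)$.

# Technical Appendix

## A Proof of Theorem 2

We use the instance and notation of Section 3. Equations (4) and (5) remain valid. Let $\Pi_t$ consist of the vault's coins and all indices, strings and messages up to iteration $t$, and write $\Pi=\Pi_T$. Then $\Pi_{t-1}$ determines $(i_t,A_t)$.

**Information per iteration.** Let $H_t=(u,Y_{<t},i_t,A_t)$. Given $H_t$, the message $Y_t$ depends on $(z,\Pi_{t-1})$ only through $z_{i_t}$. Hence
$$I(z;Y_t\mid u,\Pi_{t-1})\le I(z_{i_t};Y_t\mid H_t)\le\mathbb E\log\frac{\Pr[z_{i_t}\mid H_t,Y_t]}{P_u(z_{i_t})}.$$
Put $\pi_i=\Pr[z_i\mid u,Y_{\le t}]/P_u(z_i)$. Conditioning further on $(i_t,A_t)$ multiplies a probability by at most $1/\Pr[i_t,A_t\mid u,Y_{\le t}]$. The expected logarithm of this factor is a conditional entropy, so it is at most $s+\log N$. The right side above is therefore at most $s+\log N+\mathbb E\log\pi_{i_t}$.

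Given $u$, privacy bounds the joint law of $(z_i,Y_{\le t})$ on every event by $e$ times the product of its marginals, plus $\delta$. As in Lemma 4, this gives $\Pr[\pi_i>6]\le2\delta$.

We always have $\pi_i\le1/P_u(z_i)$. The variable $\log(1/P_u(z_i))$ is a sum of $M$ terms, each with second moment $\int_0^12x\log^2x\,dx=\frac12$. By Cauchy–Schwarz,
$$\mathbb E\log\pi_{i_t}\le\log6+\sum_i\mathbb E\Big[\mathbf 1\{\pi_i>6\}\log\frac1{P_u(z_i)}\Big]\le\log6+NM\sqrt\delta\le3.$$
The string $A_t'$ adds at most $s$ to the information. The chain rule now gives $I(z;\Pi\mid u)\le T(2s+\log N+3)$.

**From information to error.** Each factor in the likelihood of $\Pi$ involves one example, so the examples are independent given $(u,\Pi)$. Let $\psi_i=\mathbb E[z_i-u\mid u,\Pi]$, and now set $\Psi=\sum_i\psi_i$ and $J=\mathbb E\|\Psi\|^2$.

For $i\ne j$, conditional independence gives $\mathbb E\langle\psi_i,\psi_j\rangle=\mathbb E\langle z_i-u,z_j-u\rangle=0$. By the Donsker–Varadhan inequality, $\|\psi_i\|^2$ is at most twice the KL divergence of the posterior of $z_i$ from $P_u$. Hence
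$$J\le2I(z;\Pi\mid u)=O(T(s+\log N)).$$
For small enough $c$, this is at most $NM/3$.

The vector $Z-Nu-\Psi=Z-\mathbb E[Z\mid u,\Pi]$ is orthogonal to every function of $(u,\Pi)$ and has second moment $\frac23NM-J$. Together with (5), this gives
$$\tfrac23NM-J=-\mathbb E\langle\zeta,Z-Nu-\Psi\rangle\le(2\sqrt M+\sqrt J)\,\mathrm{err}.$$
So (6) holds, and (4) gives $\mathbb E\,\mathcal S(\hat\theta)\ge M/(36\lambda(4M+J))$. ∎

## B The DP-SGD Baseline

These calculations are standard, and we include them for comparison.

**Upper bound.** In each iteration, sample $L$ examples uniformly without replacement and publish their gradient sum with Gaussian noise. Set
$$\epsilon_0=\min\Big\{\frac12,\ \frac{c\epsilon N}{L\sqrt{T\log(2/\delta)}}\Big\},\qquad\delta_0=\frac\delta{2T}.$$
Noise of variance $O(\log(1/\delta_0)/\epsilon_0^2)$ per coordinate makes the sum $(\epsilon_0,\delta_0)$-DP. Subsampling makes the iteration $(\epsilon_1,\delta_0)$-DP with $\epsilon_1=2\epsilon_0L/N$ (Balle, Barthe and Gaboardi 2018). By advanced composition (Dwork and Roth 2014), the transcript is $\big(\epsilon_1\sqrt{2T\log(2/\delta)}+T\epsilon_1(e^{\epsilon_1}-1),\,\delta\big)$-DP. For small $c$ this implies $(\epsilon,\delta)$-DP.

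The gradient estimate is unbiased, with total variance
$$V=\frac1L+\tilde O\Big(\frac M{L^2}+\frac{MT}{N^2\epsilon^2}\Big).$$
For a $\lambda$-strongly convex, $\kappa\lambda$-smooth objective, SGD started at zero with suitable step sizes and averaging has expected suboptimality $O\big(\kappa\lambda\|\theta^\star\|^2e^{-cT/\kappa}+V/(\lambda T)\big)$ (Stich 2019). Under the condition on $T$ in case 2 of Corollary 1, this is
$$\tilde O\Big(\frac M{\lambda N^2\epsilon^2}+\frac{M+L}{\lambda TL^2}\Big).$$
The output $\hat\theta=0$ always achieves $1/(2\lambda)$, which accounts for the minimum in the corollary.

**The sampling term is necessary for DP-SGD.** Take the linear loss with $M=1$, $N$ even and $L\le N/2$. With data-independent step sizes and averaging weights,
$$\lambda\hat\theta=c_0+\sum_tc_t(m_t+\text{noise}_t),$$
where $m_t$ is the mean of batch $t$ and the $c_t$ are constants.

If $\sum_tc_t<\frac12$, the suboptimality is $\Omega(1/\lambda)$ on the all-$(+1)$ or the all-$(-1)$ dataset. Otherwise $\sum_tc_t^2\ge1/(4T)$. On a balanced dataset the $m_t$ are independent with variance at least $1/(2L)$, so the suboptimality is $\Omega(1/(\lambda TL))$.
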